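# A SHORT CONVERGENCE PROOF FOR TWO SELF-ADAPTIVE CQ ALGORITHMS WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Qin proposed two inertial Halpern-type ball-relaxed CQ algorithms for the split feasibility problem with multiple output sets in Hilbert spaces. We give one short, self-contained proof that both converge strongly to the solution nearest to the anchor. The argument needs no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no division into cases. Our assumptions are those of Zhang and Qin, including the boundedness of the subdifferentials on bounded sets, which their proof uses but their statements omit. An example in $\ell^2$, with a suitable choice of subgradients, shows that this assumption cannot be dropped.

**Keywords.** Ball-relaxation; CQ algorithm; Halpern iteration; Self-adaptive step-size; Split feasibility problem with multiple output sets.

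## 1. Introduction

Given closed convex subsets $C$ and $Q$ of two real Hilbert spaces and a bounded linear operator $A$ between these spaces, the split feasibility problem of Censor and Elfving [5] asks for $x^*\in C$ with $Ax^*\in Q$. Byrne's CQ algorithm [4] for this problem is
$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big).$$
To make the projections explicit, Yang [14] replaced $C$ and $Q$ by half-spaces containing them, and Yu, Zhan and Wang [16] replaced them by balls. López et al. [9] chose the step-size without reference to $\|A\|$. Ma and Liu [10] gave such a rule whose values stay away from zero.

Reich, Tuyen and Ha [12] allowed several output sets, each with its own operator. The version considered here is to find
$$x^*\in\Omega:=\{x\in H:\ x\in C_i,\ A_jx\in Q_j,\ \ i=1,\dots,t,\ j=1,\dots,r\},\tag{1.1}$$
where $H,H_1,\dots,H_r$ are real Hilbert spaces, the $A_j:H\to H_j$ are bounded and linear, and
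$$C_i=\{x\in H:c_i(x)\le0\},\qquad Q_j=\{y\in H_j:q_j(y)\le0\}.$$
We work under the following assumptions.

**(A)** $\Omega\ne\emptyset$. The functions $c_i$ and $q_j$ are real-valued, lower semi-continuous, everywhere subdifferentiable, and strongly convex with constants $\nu_i$ and $\gamma_j$.

**(B)** The subdifferentials $\partial c_i$ and $\partial q_j$ are bounded on bounded sets.

Zhang and Qin [17] combined ball-relaxation, the step-size of [10], inertia and Halpern's anchoring [6] in two algorithms for (1.1). Their Theorems 3.3 and 3.7 assert strong convergence to $P_\Omega u$, where $u$ is the anchor. Condition (B) is automatic in finite dimensions. It is not listed in those theorems, but the proof in [17] invokes it directly after formula (3.13) there.

That proof first bounds the iterates. It then treats the two branches of the first algorithm separately and concludes with a subsequence lemma of He and Yang [7]. The second algorithm receives a further computation.

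General convergence theorems for Halpern iterations of strongly quasi-nonexpansive sequences are due to Aoyama, Kimura and Kohsaka [1] and to Khatibzadeh and Mohebbi [8]. The proof of [8, Theorem 2.3] is the closest to ours. It also begins by bounding the iterates, and it relies on a subsequence lemma of Saejung and Yotkaew [13]. The recent finite-dimensional treatment by Barros et al. [2] uses a lemma on oscillating sequences instead.

In this paper, we prove both theorems of [17] without these steps. Write $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$, and let $\Gamma_n$ be the largest projection residual at step $n$. The key observation is that, for every $\kappa>0$,
$$\liminf_{n\to\infty}\Big(\|u-y_n\|^2+\frac{\kappa\,\Gamma_n^2}{\alpha_n}\Big)\ge\operatorname{dist}(u,\Omega)^2.\tag{1.2}$$
A subsequence violating (1.2) is automatically bounded, and its weak cluster points would be solutions closer to $u$ than $P_\Omega u$. Given (1.2), convergence follows by iterating one linear inequality.

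Two ingredients are borrowed. Keeping the term $\|u-y_n\|^2$ in the expansion of the squared error is customary in Hadamard spaces, as in [8]. Dividing the residual by $\alpha_n$ is a device that we recall from work on self-adaptive methods, for instance [15]. It is their combination in (1.2) that removes the boundedness argument and the sequence lemmas.

Section 2 lists the textbook facts we need. Section 3 contains the algorithms and the complete convergence proof. Section 4, which that proof does not use, shows that the theorem is false without (B).

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_S$ for the metric projection onto $S$. The following standard facts hold in every real Hilbert space; see [3].

**Lemma 2.1.** *If $S$ is nonempty, closed and convex, then $P_S$ is nonexpansive, and*
$$\langle x-P_Sx,\,x-y\rangle\ge\|x-P_Sx\|^2\quad\text{for all }x\text{ and all }y\in S.$$

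**Lemma 2.2.** (1) *For $\alpha\in[0,1]$,*
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.$$

(2) *Bounded sequences have weakly convergent subsequences. Lower semi-continuous convex functions are weakly lower semi-continuous.*

(3) *If $f$ is strongly convex with constant $\mu$ and $\xi\in\partial f(x)$, then $f(y)\ge f(x)+\langle\xi,y-x\rangle+\frac\mu2\|y-x\|^2$ for all $y$.*

## 3. Algorithms and Their Convergence

Throughout this section, (A) holds. We regard each $C_i$ as an output set whose operator is the identity. Put $J_1=\{1,\dots,t\}$, $J_2=\{t+1,\dots,t+r\}$, and
$$(T_i,f_i,\mu_i)=(I,c_i,\nu_i),\qquad(T_{t+j},f_{t+j},\mu_{t+j})=(A_j,q_j,\gamma_j).$$
Then $\Omega=\{x:f_l(T_lx)\le0\text{ for all }l\}$, which is closed and convex. Let $M=\max\{1,\|A_1\|,\dots,\|A_r\|\}$.

At step $n$, any $\xi_{l,n}\in\partial f_l(T_lx_n)$ is chosen, and $P_{l,n}$ denotes the projection onto the ball
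$$B_{l,n}=\Big\{y:\ f_l(T_lx_n)+\langle\xi_{l,n},y-T_lx_n\rangle+\frac{\mu_l}2\|y-T_lx_n\|^2\le0\Big\}.\tag{3.1}$$
By Lemma 2.2 (3), $T_lz\in B_{l,n}$ for every $z\in\Omega$.

**Algorithm 3.1.** *Step 0.* Take $u,x_0,x_1\in H$, $\{\alpha_n\}\subset(0,1)$ and $\{\theta_n\}\subset[0,\infty)$. For $k=1,2$, take $\delta_k\in(0,1)$, $\sigma_{k,1}>0$, and numbers $\Phi_{k,n}\ge1$, $\Psi_{k,n}\ge0$ with $\sum_n(\Phi_{k,n}-1+\Psi_{k,n})<\infty$. Set $n=1$.

*Step 1.* Set $\omega_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2.* Set
$$v_{l,n}=(I-P_{l,n})T_l\omega_n,\qquad d_{k,n}=\max_{l\in J_k}\|v_{l,n}\|,\qquad\Gamma_n=\max\{d_{1,n},d_{2,n}\}.$$
Let $g_{k,n}$ be any convex combination of those vectors $T_l^*v_{l,n}$ for which $l\in J_k$ and $\|v_{l,n}\|=d_{k,n}$.

*Step 3.* Set
$$z_n=\sum_{k=1}^2p_{k,n}(\omega_n-\sigma_{k,n}g_{k,n}),$$
with weights given by one of two rules:

- (I) $p_{k,n}=1$ for one $k$ with $d_{k,n}=\Gamma_n$, and the other weight is $0$;
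- (II) $p_{1,n}=p_{2,n}=\frac12$.

*Step 4.* Set
$$\sigma_{k,n+1}=\min\Big\{\frac{2\delta_kd_{k,n}^2}{\|g_{k,n}\|^2},\ \Phi_{k,n}\sigma_{k,n}+\Psi_{k,n}\Big\},\tag{3.2}$$
where the fraction is read as $+\infty$ if $g_{k,n}=0$. If $p_{k,n}=0$, one may instead keep $\sigma_{k,n+1}=\sigma_{k,n}$.

*Step 5.* Let $y_n$ be any convex combination of the points $P_{i,n}z_n$, $i\in J_1$. Set
$$x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,$$
increase $n$ by one, and return to Step 1.

**Remark 3.2.** Algorithm 3.1 of [17] is an instance of rule (I), with $(\sigma_{1,n},\sigma_{2,n})=(\tau_n,\lambda_n)$. That paper does not specify how the unused step-size is updated, so Step 4 allows both natural readings. Algorithm 3.5 of [17] is an instance of rule (II). There each $g_{k,n}$ consists of a single term, $(\sigma_{1,n},\sigma_{2,n})=(2\tau_n,2\lambda_n)$, and the sequences $\Psi_n,\overline{\Psi_n}$ are doubled.

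We first show that the step-sizes converge. The argument is the elementary one behind the lemma of [11] used in [17].

**Proposition 3.3.** *For $k=1,2$, the sequence $\{\sigma_{k,n}\}$ has a limit $\sigma_k\in(0,\infty)$.*

*Proof.* We omit the index $k$. Since $\|g_n\|\le Md_n$, Step 4 gives
$$\min\{2\delta/M^2,\sigma_n\}\le\sigma_{n+1}\le\Phi_n\sigma_n+\Psi_n.$$
The left inequality shows that all $\sigma_n$ are at least some $a>0$. The right one then gives $\sigma_{n+1}\le(1+h_n)\sigma_n$, where $h_n=\Phi_n-1+\Psi_n/a$ is summable. Hence $\log\sigma_n-\sum_{m<n}h_m$ is nonincreasing and bounded below, so $\log\sigma_n$ converges. ∎

**Proposition 3.4.** *There are $\kappa,K>0$ such that, for all $z\in\Omega$ and all large $n$,*
$$\|y_n-z\|^2\le\|\omega_n-z\|^2-\kappa\Gamma_n^2,\qquad\|y_n-\omega_n\|\le K\Gamma_n.\tag{3.3}$$

*Proof.* Since $T_lz\in B_{l,n}$, Lemma 2.1 gives $\langle T_l^*v_{l,n},\omega_n-z\rangle\ge\|v_{l,n}\|^2$. Averaging yields $\langle g_{k,n},\omega_n-z\rangle\ge d_{k,n}^2$. If $p_{k,n}>0$, then (3.2) gives $\sigma_{k,n+1}\|g_{k,n}\|^2\le2\delta_kd_{k,n}^2$, and so
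$$\|\omega_n-\sigma_{k,n}g_{k,n}-z\|^2\le\|\omega_n-z\|^2-2\sigma_{k,n}\Big(1-\delta_k\frac{\sigma_{k,n}}{\sigma_{k,n+1}}\Big)d_{k,n}^2.$$
Fix $0<\kappa<\min_k\sigma_k(1-\delta_k)$. By Proposition 3.3, the factor subtracted with $d_{k,n}^2$ is at least $2\kappa$ for large $n$. Both rules satisfy $\sum_kp_{k,n}d_{k,n}^2\ge\Gamma_n^2/2$, so convexity of $\|\cdot\|^2$ gives
$$\|z_n-z\|^2\le\|\omega_n-z\|^2-\kappa\Gamma_n^2.$$
For $i\in J_1$, the map $P_{i,n}$ is nonexpansive and fixes $z$. Thus $\|y_n-z\|\le\|z_n-z\|$, which proves the first estimate. The second follows by averaging
$$\|P_{i,n}z_n-\omega_n\|\le\|z_n-\omega_n\|+\|v_{i,n}\|\le\Big(M\sup_{k,m}\sigma_{k,m}+1\Big)\Gamma_n.\qquad∎$$

**Theorem 3.5.** *Assume (A), (B), and*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $\beta_n:=\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

*Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $P_\Omega u$. In particular, this holds for both algorithms of [17].*

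*Proof.* Put $z=P_\Omega u$, $D=\|u-z\|$ and $s_n=\|x_n-z\|^2$. Note that $\|\omega_n-x_n\|=\alpha_n\beta_n$. Fix $\varepsilon>0$. We claim that
$$\|u-y_n\|^2+\frac{\kappa\Gamma_n^2}{\alpha_n}\ge D^2-\varepsilon\quad\text{for all large }n.\tag{3.4}$$

Suppose that (3.4) fails along a subsequence. Along it, $\|u-y_n\|^2<D^2-\varepsilon$ and $\Gamma_n^2\le\alpha_nD^2/\kappa\to0$. We may therefore assume that $y_n\rightharpoonup w$, where $\|u-w\|<D$. Since $\|x_n-y_n\|\le\alpha_n\beta_n+K\Gamma_n\to0$, also $x_n\rightharpoonup w$, and by (B) the $\xi_{l,n}$ are bounded along this subsequence. Substituting the point $P_{l,n}T_l\omega_n\in B_{l,n}$ into (3.1) gives
$$f_l(T_lx_n)\le\langle\xi_{l,n},\,T_lx_n-P_{l,n}T_l\omega_n\rangle\le\|\xi_{l,n}\|\,(M\alpha_n\beta_n+\Gamma_n)\to0.$$
By weak lower semi-continuity, $f_l(T_lw)\le0$ for every $l$. Thus $w\in\Omega$, contrary to $\|u-w\|<D$. This proves (3.4).

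For large $n$, Lemma 2.2 (1), (3.3) and (3.4) now give
$$\begin{aligned}
s_{n+1}&=\alpha_nD^2+(1-\alpha_n)\big(\|y_n-z\|^2-\alpha_n\|u-y_n\|^2\big)\\
&\le\alpha_nD^2+(1-\alpha_n)\big(\|\omega_n-z\|^2-\alpha_n(D^2-\varepsilon)\big)\\
&\le(1-\alpha_n)\|\omega_n-z\|^2+\alpha_n(\alpha_nD^2+\varepsilon).
\end{aligned}$$
Since $2\beta_n\sqrt{s_n}\le s_n/2+2\beta_n^2$, we have
$$\|\omega_n-z\|^2\le(\sqrt{s_n}+\alpha_n\beta_n)^2\le(1+\alpha_n/2)s_n+3\alpha_n\beta_n^2.$$
Also $(1-\alpha_n)(1+\alpha_n/2)\le1-\alpha_n/2$, and eventually $3\beta_n^2+\alpha_nD^2\le\varepsilon$. Hence there is $N$ such that $s_{n+1}\le(1-\alpha_n/2)s_n+2\varepsilon\alpha_n$ for $n\ge N$, that is,
$$s_{n+1}-4\varepsilon\le(1-\alpha_n/2)(s_n-4\varepsilon).$$
By (i), $\prod_{n\ge N}(1-\alpha_n/2)=0$. Iterating gives $\limsup_ns_n\le4\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to z$. ∎

**Remark 3.6.** The balls of [17] are defined at $x_n$, as in (3.1), but are used in the proof there as if defined at $\omega_n$. Theorem 3.5 holds for that version too: in the proof of (3.4), use $\omega_n\rightharpoonup w$ and $f_l(T_l\omega_n)\le\|\xi_{l,n}\|\Gamma_n$. The proof is also unchanged if $\mu_l=0$, so it covers half-space relaxations of convex functions satisfying the remaining assumptions.

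## 4. An Example

We show that (A), (i) and (ii) alone do not imply convergence, under either rule. As is usual in examples violating (B), the function becomes increasingly steep along successive coordinates.

**Example 4.1.** Let $H=H_1=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, and write $x(k)=\langle x,e_k\rangle$. Let $t=r=1$, $A_1=I$ and $q_1(y)=\|y\|^2-4$. With $\rho=10^{-2}$ and $m_k=10^8k^3$, define
$$\phi_k(s)=\max\{-s,\ 0,\ \exp(m_k(s-\rho))-1\},\qquad c_1(x)=\|x-e_0\|^2+2\sup_{k\ge1}\phi_k(x(k)).$$
Each point has a neighborhood on which all but finitely many coordinates lie in $[-\rho,\rho]$. So the convex function $c_1$ is locally bounded above, hence continuous and everywhere subdifferentiable. Thus (A) holds with $\nu_1=\gamma_1=2$ and $\Omega=\{e_0\}$.

Take $u=x_0=x_1=0$, $\theta_n=0$ and $\alpha_n=1/(n+1)$. In both branches, take initial step-size $1$ and $\delta=\frac12$, $\Phi\equiv1$, $\Psi\equiv0$. Then (i) and (ii) hold. *For a suitable choice of subgradients, $\|x_n-e_0\|\ge\rho$ for every $n$.*

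*Proof.* We have $\sigma_{1,n}\equiv1$. If $\|x_n-e_0\|\le1$, then $g_{2,n}=0$, and $z_n$ lies on the segment from $x_n$ to $P_{1,n}x_n$. By induction, for all $n$,
$$y_n=P_{1,n}x_n,\qquad(n+1)x_{n+1}=ny_n,\qquad\|y_n-e_0\|\le\|x_n-e_0\|\le1.$$
Write $\xi_{1,n}=2(x_n-a_n)$. Then $B_{1,n}$ has center $a_n$ and squared radius $\|x_n-a_n\|^2-c_1(x_n)$. Since $c_1\ge0$, the point $y_n$ lies on the segment $[x_n,a_n]$.

We choose the subgradients recursively so that
$$0\le x_n(k)\le k/n\quad(1\le k<n),\qquad x_n(k)=0\quad(k\ge n).\tag{4.1}$$
Call $n$ *regular* if $x_n(k)\le\rho$ for all $k\ge1$.

If $n$ is regular, all $\phi_k(x_n(k))$ vanish and $-1\in\partial\phi_n(0)$. We may therefore take $a_n=e_0+e_n$. The radius is then $1$, and
$$y_n(n)=1-\big(1+\|x_n-e_0\|^2\big)^{-1/2}.\tag{4.2}$$

If $n$ is not regular, the supremum in $c_1(x_n)$ is attained at some $k<n$ with $x_n(k)>\rho$, and (4.1) gives $k>\rho n$. Put $b=1+\phi_k(x_n(k))$, so that $\phi_k'(x_n(k))=m_kb$, and take $a_n=e_0-m_kb\,e_k$. Since $c_1(x_n)\le2b$ and $\|x_n-a_n\|\ge m_kb$,
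$$\|y_n-x_n\|\le\frac{c_1(x_n)}{\|x_n-a_n\|}\le\frac2{m_k}\le\frac1{50n^3}<\rho,\tag{4.3}$$
where the last step uses $n\ge2$.

In both situations, $0\le y_n(k)\le x_n(k)$ for $1\le k<n$, while $0\le y_n(n)\le1$ and $y_n(k)=0$ for $k>n$. So (4.1) passes to $n+1$.

We next show that $x_n(0)\le\frac12$ at every regular index. This is true for $n=1$. Suppose that it holds at a regular index $n$, and that $N$ is the next regular index. By (4.2), $y_n(n)\ge1-2/\sqrt5>\frac1{10}$. By (4.3),
$$\|Nx_N-ny_n\|=\Big\|\sum_{n<l<N}l\,(y_l-x_l)\Big\|\le\sum_{l\ge2}\frac1{50l^2}<\frac1{50}.$$
Coordinate $n$ gives $N\rho\ge n/10-1/50\ge n/20$, so $N\ge5n$. Since $y_n(0)\le2$, coordinate $0$ gives
$$x_N(0)\le\frac{2n+1/50}{5n}<\frac12.$$
Hence $\|x_n-e_0\|\ge\frac12$ at regular indices. At every other index, some coordinate $x_n(k)$ with $k\ge1$ exceeds $\rho$. ∎
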